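# Optimal cut-out plates in three-dimensional elasticity: the thin limit and its two length scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut-out plate is a sheet of constant thickness with through-holes of arbitrary shapes and sizes. We minimize the three-dimensional compliance of such plates at a given volume fraction, and we determine the limit problem as the thickness tends to zero. The material is linearly elastic and isotropic, with Poisson ratio $\nu$, and the load is balanced and supported over a set of zero area. Under pure bending the limit is the classical relaxed problem of two-dimensional optimal design. The two problems agree for all loads only if $\nu=0$: otherwise the optimal compliance can be smaller, down to the sharp factor $1-\nu^2$. If the volume fraction is then sent to zero, Michell's cost for in-plane loads is replaced by an explicit cost depending on $\nu$, for which a Michell layout need not be optimal. For $\nu\neq0$ we exhibit uniform loads for which every minimizing sequence oscillates on two scales, one much finer and one much coarser than the thickness, in proportions that we compute.

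## 1 Introduction

A two-dimensional optimal shape is usually turned into a real object by cutting it out of a sheet. The optimization is carried out in plane stress, or in Kirchhoff's theory, on the grounds that the sheet is thin. But it produces finer and finer holes, whereas those theories describe holes which are wide compared with the thickness. This paper asks whether two-dimensional optimal design is really the thin limit of the three-dimensional optimal design of cut-out plates, and if not, what the limit is.

Let $D\subset\mathbb R^2$ have unit area, and set $I=(-1/2,1/2)$ and $Q=D\times I$. A *cut-out plate* of thickness $\delta$ is a body $A\times\delta I$ with $A\subset D$ measurable. After the usual rescaling to $Q$, its *compliance* under a load $F$ is

$$\mathcal C^\delta(A):=\sup\Big\{\langle F,u\rangle-\int_{A\times I}j(e^\delta(u))\,dx\ :\ u\in H^1(Q;\mathbb R^3)\Big\}.\tag{1.1}$$

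Here $j$ is the strain energy density, and $e^\delta(u)$ has entries $e_{\alpha\beta}(u)$, $\delta^{-1}e_{\alpha3}(u)$, $\delta^{-2}e_{33}(u)$, where $e(u)$ is the symmetric gradient and $\alpha,\beta\in\{1,2\}$.

**Background on the three-dimensional approach.** Bouchitté, Fragalà and Seppecher [7] minimized the compliance over *all* subsets of a thin layer with given volume fraction. Their limit problem is convex, it is governed by the plane stress energy, and it has a solution made of two layers adjacent to the faces. Such a sandwich cannot be cut out of a sheet. At the end of [7] it is suggested that plane stress could be lost if the vertical sections are required to be connected. We examine the smaller class of cut-out plates, where plane stress is ordinarily taken for granted.

**Background on two-dimensional optimal design.** If $\delta$ is sent to zero first and $A$ is optimized afterwards, one obtains the problems relaxed by Kohn and Strang [14] and Allaire and Kohn [2] for stretching, and by Gibiansky and Cherkaev [13] for bending; see also [1, 17]. Sequential laminates are optimal. For stretching at small volume fraction one recovers Michell's trusses [18], as proved in [19, 5]; see [3] for general Hooke laws.

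**Setting of the problem.** We take the two operations in the opposite order. For $\tau\in(0,1)$ we study the limit as $\delta\to0$ of

$$\mathcal I^\delta(\tau):=\inf\big\{\mathcal C^\delta(A)\ :\ A\subset D,\ |A|=\tau\big\}.\tag{1.2}$$

We assume neither periodicity nor any relation between the size of the holes and $\delta$.

**Previous contributions.** It has been known since Caillerie [9] and Kohn and Vogelius [15] that the effective law of a periodic plate depends on the ratio of the period to the thickness. The relevance of this fact to optimization is discussed in [16], for plates of varying thickness. Engineers describe finely perforated plates by generalized plane strain [23], and the bending of periodically perforated plates is studied theoretically and experimentally in [21].

Bukal and Velčić [8] give an abstract local description of the limits of non-periodic mixtures in a thin plate. Fonseca and Francfort [10] showed that optimal design and dimension reduction commute for cylindrical two-phase mixtures. They minimize the potential energy with respect to the design, which selects the most compliant plate instead of the stiffest one. In the bulk, the stiffest mixtures are known [4, 11], and a description of all mixtures of a solid with void has recently been given [6]; in those problems there is no intrinsic length. We know of no earlier sharp bound for cut-out plates which covers all hole sizes.

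**Synopsis of the results and comments.** The material is isotropic, with unit Young modulus and Poisson ratio $\nu\in(-1,1/2)$. The domain $D$ is Lipschitz, and the load is balanced and supported over a compact set of zero area, as are edge loads and line loads. We prove that $\mathcal I^\delta(\tau)$ converges to

$$\mathcal I(\tau)=\min\int_D\Big[\bar j^*(N)+\bar j^*(M)+\frac{1-\theta}{2\theta}\,R(N,M)^2\Big]dx'.$$

The minimum is over densities $0\le\theta\le1$ with integral $\tau$, and over membrane forces $N$ and normalized bending moments $M$ in equilibrium with $F$. The function $\bar j^*$ is the plane stress complementary energy. The norm $R$, given by (2.7) or (2.9), is the least cost of sharing $(N,M)$ among two kinds of members:

- *strips* much wider than $\delta$, which can carry a twisting moment;
- *walls* spaced much more closely than $\delta$, which can exchange a vertical normal stress $\sigma_{33}$.

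Members of width comparable to $\delta$ can do some of both, and the main step is to show that they never do better than a mixture of strips and walls. We use the Fourier form of the Hashin–Shtrikman argument [4, 1] and localize it as in compensated compactness [24], keeping track of the size of the frequency as for semiclassical measures [12]. The new ingredient is Lemma 2.2, an inequality valid at every frequency.

Under pure bending the limit is that of the two-dimensional theory. Under pure stretching, if $N_1,N_2$ are the eigenvalues of $N$, we find

$$R(N,0)^2=(1-\nu^2)\big(|N_1|+|N_2|\big)^2+\nu^2(N_1+N_2)^2\tag{1.3}$$

in place of the classical $(|N_1|+|N_2|)^2$. The mechanical reason is that a wall in tension and a wall in compression tend to change their heights in opposite ways. When finely interlaced, they restrain each other. This effect persists however thin the sheet is. As $\tau\to0$ it modifies Michell's problem, and not only by a constant factor. Finally, for $\nu\ne0$ and suitable combinations of shear and twist, strips and walls are both necessary.

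**Outline of the paper.**

In Section 2 we prove the convergence to the limit problem.

In Section 3 we compare this problem with two-dimensional optimal design.

In Section 4 we let the volume fraction tend to zero.

In Section 5 we determine the length scales of all minimizing sequences in an example, and we mention some open questions.

## 2 Convergence to the limit problem

The following assumptions hold throughout. The set $D$ is a bounded connected Lipschitz open set with $|D|=1$. We write $x=(x',x_3)$ and take $0<\delta\le1$. The conjugate of $j$ is

$$j^*(\sigma)=\tfrac12\big[(1+\nu)|\sigma|^2-\nu(\operatorname{tr}\sigma)^2\big],\qquad -1<\nu<\tfrac12 .$$

We identify $2\times2$ matrices with $3\times3$ matrices having a zero third row and column. We denote by $\bar j^*$ the restriction of $j^*$ to them, and by $\bar j$ its conjugate. The load $F$ is a continuous linear form on $H^1(Q;\mathbb R^3)$ which vanishes on rigid displacements. There is a compact set $K\subset\overline D$ with $|K|=0$ such that

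$$\langle F,u\rangle=0\quad\text{whenever $u$ vanishes near }K\times\overline I.\tag{2.1}$$

We first define the limit energy (subsection 2.1). We then prove a lower bound (subsection 2.2) and construct designs which attain it (subsection 2.3). The main results are in subsection 2.4.

### 2.1 Stress formulation and limit energy

For $s\in L^2(I;\mathbb R^{3\times3}_{\rm sym})$ set $|s|_*^2:=2\int_Ij^*(s)\,dx_3$. For a field $s$ on $Q$ set $\|s\|^2:=\int_D|s|_*^2\,dx'$. Let

$$\mathcal S^\delta:=\Big\{s\in L^2(Q;\mathbb R^{3\times3}_{\rm sym}) : \int_Qs\cdot e^\delta(u)\,dx=\langle F,u\rangle\ \ \forall u\in H^1(Q;\mathbb R^3)\Big\},$$

and let $\mathcal S^\delta_0$ be the space of self-stresses, obtained by taking $F=0$. By the Riesz theorem, with $\min\emptyset=+\infty$,

$$\mathcal C^\delta(A)=\min\big\{\tfrac12\|s\|^2\ :\ s\in\mathcal S^\delta,\ s=0\text{ outside }A\times I\big\}.\tag{2.2}$$

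The polynomials $\zeta_0=1$, $\zeta_1=\sqrt{12}\,x_3$ and $\zeta_2=\sqrt5\,(6x_3^2-\frac12)$ are orthonormal in $L^2(I)$. The *moments* of $s$ are

$$N_{\alpha\beta}=\int_Is_{\alpha\beta},\quad M_{\alpha\beta}=\int_I\zeta_1s_{\alpha\beta},\quad p=\int_Is_{33},\quad q=\int_I\zeta_1s_{33},\quad V^l_\alpha=\int_I\zeta_ls_{\alpha3}\quad(l=0,1,2).$$

Let $X$ be the eight-dimensional space of quadruples $Z=(N,M,p,q)$. We identify $Z$ with the profile $N+\zeta_1M+(p+\zeta_1q)\,e_3\otimes e_3$. The map $\Pi s:=(N,M,p,q)$ is then the projection onto $X$ which is orthogonal for $|\cdot|_*$, and Bessel's inequality gives

$$|s|_*^2\ge|\Pi s|_*^2+2(1+\nu)\big(|V^0|^2+|V^1|^2+|V^2|^2\big).\tag{2.3}$$

The elements of $X_0:=\{Z\in X:p=q=0\}$ are written $(N,M)$.

Let $H^1_{KL}$ be the space of Kirchhoff–Love displacements $u_\alpha=v_\alpha-x_3\partial_\alpha v_3$, $u_3=v_3$, with $v_\alpha\in H^1(D)$ and $v_3\in H^2(D)$. These are the $H^1$ fields with $e_{i3}(u)=0$ for $i=1,2,3$. The equilibrated two-dimensional stresses form the set

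$$\mathcal S:=\Big\{Z\in L^2(D;X_0) : \int_QZ\cdot e(u)\,dx=\langle F,u\rangle\ \ \forall u\in H^1_{KL}\Big\},\tag{2.4}$$

which is nonempty by Korn's inequality and the Riesz theorem. Writing $\langle F,u\rangle=\langle\overline F,v\rangle$ on $H^1_{KL}$, the constraint reads $-\operatorname{div}N=(\overline F_1,\overline F_2)$ and $-\operatorname{div}^2M=\sqrt{12}\,\overline F_3$ in $\mathbb R^2$. Again $\mathcal S_0$ corresponds to $F=0$.

For a unit vector $t\in\mathbb R^2$, let $n$ be a unit normal to $t$, and write $M_{tn}=Mt\cdot n$, and so on. The *coarse modes* (strips) and the *fine modes* (walls) of direction $t$ are the elements of

$$\Lambda^c_t:=\big\{\big(a\,t\otimes t,\ b\,t\otimes t+c\,(t\otimes n+n\otimes t),\ 0,\ 0\big)\big\},\qquad \Lambda^f_t:=\big\{(a\,t\otimes t,\ b\,t\otimes t,\ p,\ q)\big\},\tag{2.5}$$

where $a,b,c,p,q$ are arbitrary real numbers. Their squared norms $|\cdot|_*^2$ are respectively

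$$a^2+b^2+2(1+\nu)c^2\qquad\text{and}\qquad(a-\nu p)^2+(b-\nu q)^2+(1-\nu^2)(p^2+q^2).\tag{2.6}$$

We define

$$R(Z):=\min\Big\{\sum_i|Y_i|_*\ :\ Z=\sum_iY_i\ \text{(finite sum)},\ \text{each $Y_i$ a coarse or a fine mode}\Big\}.\tag{2.7}$$

The modes of unit norm form a compact symmetric set which spans $X$, and $R$ is the gauge of its convex hull. Hence $R$ is a norm, the minimum is attained, and $R\ge|\cdot|_*$.

Let $\eta=(\gamma,\kappa,\gamma_3,\kappa_3)\in X$ act by $Z\cdot\eta=N\cdot\gamma+M\cdot\kappa+p\gamma_3+q\kappa_3$. By (2.6), the squared norms of its restrictions to $\Lambda^c_t$ and $\Lambda^f_t$ are

$$G^c_t(\eta)=\gamma_{tt}^2+\kappa_{tt}^2+\frac{2\kappa_{tn}^2}{1+\nu},\qquad G^f_t(\eta)=\gamma_{tt}^2+\kappa_{tt}^2+\frac{(\gamma_3+\nu\gamma_{tt})^2+(\kappa_3+\nu\kappa_{tt})^2}{1-\nu^2}.\tag{2.8}$$

Therefore

$$R(Z)=\max_{\eta\in B}Z\cdot\eta,\qquad B:=\big\{\eta\ :\ G^c_t(\eta)\le1\text{ and }G^f_t(\eta)\le1\ \text{ for all }t\big\}.\tag{2.9}$$

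The limit energy density is

$$W(\theta,Z):=\frac12|Z|_*^2+\frac{1-\theta}{2\theta}R(Z)^2,\qquad 0<\theta\le1,\quad Z\in X_0,\tag{2.10}$$

with $W(0,0)=0$ and $W(0,Z)=+\infty$ for $Z\ne0$.

We shall use the following standard fact about the plate without holes.

**Lemma 2.1** *For every $Z\in\mathcal S$ there exist $\bar s^\delta\in\mathcal S^\delta$ such that $\|\bar s^\delta-Z\|\to0$ as $\delta\to0$.*

PROOF. The form $L(u):=\langle F,u\rangle-\int_QZ\cdot e(u)$ vanishes on $H^1_{KL}$, hence on rigid displacements. Let $u^\delta$ be the displacement, orthogonal to the rigid ones, such that $r^\delta:=j'(e^\delta(u^\delta))$ satisfies $\int_Qr^\delta\cdot e^\delta(u)=L(u)$ for all $u$. Then $Z+r^\delta\in\mathcal S^\delta$ and $\|r^\delta\|^2=L(u^\delta)$. Since $|e(u)|\le|e^\delta(u)|$, Korn's inequality bounds $u^\delta$ in $H^1$ and $e^\delta(u^\delta)$ in $L^2$. Every weak cluster point of $u^\delta$ is therefore in $H^1_{KL}$, and $L(u^\delta)\to0$. □

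### 2.2 A lower bound valid at all scales

Let $s\in\mathcal S^\delta_0$, extended by zero to $\mathbb R^2\times I$. We test with horizontal displacements proportional to $\zeta_0,\zeta_1$ and with vertical displacements proportional to $\zeta_0,\zeta_1,\zeta_2$. Since $\zeta_1'=\sqrt{12}$ and $\zeta_2'=\sqrt{60}\,\zeta_1$, we obtain in $\mathcal D'(\mathbb R^2)$

$$\operatorname{div}N=0,\quad\operatorname{div}^2M=0,\quad\delta\operatorname{div}M=\sqrt{12}\,V^0,\quad\delta\operatorname{div}V^1=\sqrt{12}\,p,\quad\delta\operatorname{div}V^2=\sqrt{60}\,q.\tag{2.11}$$

The second equation comes from the third one and from $\operatorname{div}V^0=0$.

A hat denotes the unitary Fourier transform in $x'$. With a frequency $\xi\ne0$ we associate

$$n=\frac\xi{|\xi|},\qquad t=n^\perp,\qquad\lambda=\frac{\delta^2|\xi|^2}{12+\delta^2|\xi|^2}.\tag{2.12}$$

For a complex-valued profile, define the *defect*

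$$d:=|Nn|+|M_{nn}|+\big|i\sqrt\lambda\,M_{tn}-\sqrt{1-\lambda}\,V^0_t\big|+\big|i\sqrt\lambda\,V^1_n-\sqrt{1-\lambda}\,p\big|+\big|i\sqrt{\lambda/5}\,V^2_n-\sqrt{1-\lambda}\,q\big| .$$

By (2.11), the defect of $\hat s(\xi,\cdot)$ vanishes for almost every $\xi$.

**Lemma 2.2** *Let $G_{t,\lambda}:=(1-\lambda)G^c_t+\lambda G^f_t$. There is $C=C(\nu)$ such that, for every $t$, every $\lambda\in[0,1]$, every $s\in L^2(I;\mathbb C^{3\times3}_{\rm sym})$ and every $\eta\in X$,*

$$|\Pi s\cdot\eta|\le G_{t,\lambda}(\eta)^{1/2}\,|s|_*+C|\eta|\,d .$$

PROOF. Subtract from $s$ the element of the complexification of $X$ formed by the components $Nn$ and $M_{nn}$. This changes $\Pi s$ and $|s|_*$ by at most $Cd$ and leaves the other moments unchanged. So we may assume that these components vanish. Set

$$m_0^2=|M_{tn}|^2+|V^0|^2,\qquad m_1^2=|p|^2+|V^1|^2,\qquad m_2^2=|q|^2+|V^2|^2 .$$

From $\sqrt\lambda\,|M_{tn}|\le\sqrt{1-\lambda}\,|V^0|+d$ we get

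$$|M_{tn}|\le(1-\lambda)|M_{tn}|+\sqrt{\lambda(1-\lambda)}\,|V^0|+d\le\sqrt{1-\lambda}\;m_0+d .$$

In the same way $|p|\le\sqrt\lambda\,m_1+d$ and $|q|\le\sqrt\lambda\,m_2+d$. Now

$$\Pi s\cdot\eta=(N_{tt}-\nu p)\gamma_{tt}+(M_{tt}-\nu q)\kappa_{tt}+2M_{tn}\kappa_{tn}+p(\gamma_3+\nu\gamma_{tt})+q(\kappa_3+\nu\kappa_{tt}).$$

On the other hand, (2.3) and the inequality

$$2(1+\nu)\ge1-\nu^2\tag{2.13}$$

give

$$|s|_*^2\ge|N_{tt}-\nu p|^2+|M_{tt}-\nu q|^2+2(1+\nu)m_0^2+(1-\nu^2)(m_1^2+m_2^2).$$

We insert the bounds on $|M_{tn}|$, $|p|$ and $|q|$ in the expression of $\Pi s\cdot\eta$ and apply the Cauchy–Schwarz inequality. The last term of $G^c_t$ in (2.8) appears with the factor $1-\lambda$, and the last term of $G^f_t$ with the factor $\lambda$, as claimed. □

**Proposition 2.3** *(i) For $s\in\mathcal S^\delta_0$, $g\in L^2(D)$ and $\eta\in X$, with $t,\lambda$ given by (2.12),*

$$2\int_Dg\,\Pi s\cdot\eta\,dx'\le\|s\|^2+\int_{\mathbb R^2}G_{t,\lambda}(\eta)\,|\hat g|^2\,d\xi .$$

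*(ii) Let $\delta_k\to0$. Let $s_k\in\mathcal S_0^{\delta_k}$ and $g_k\in L^2(D)$ be bounded in $L^2$, with $\Pi s_k\rightharpoonup0$. Suppose that $|s_k|_*^2$, $g_k^2$ and $g_k\Pi s_k$ converge weakly as measures on $\overline D$ to $\mathfrak m$, $\mathfrak g$ and $\Sigma$. Then, as measures,*

$$2c\,R(\Sigma)\le\mathfrak m+c^2\mathfrak g\qquad\forall c\ge0 .\tag{2.14}$$

PROOF. (i) Apply Plancherel's theorem, Lemma 2.2 with $d=0$, and Young's inequality.

(ii) Fix $\varphi\in C_c^\infty(\mathbb R^2)$, and let $d_k(\xi)$ be the defect of $\widehat{\varphi s_k}(\xi,\cdot)$. We claim that $d_k\to0$ in $L^2(\mathbb R^2)$.

The moments of $\varphi s_k$ satisfy the last three equations in (2.11) with errors $\delta_kM_k\nabla\varphi$, $\delta_kV_k^1\cdot\nabla\varphi$ and $\delta_kV^2_k\cdot\nabla\varphi$. So the last three terms of $d_k$ are $O(\delta_k)$ in $L^2$. For the first two terms we use

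$$\operatorname{div}(\varphi N_k)=N_k\nabla\varphi,\qquad\operatorname{div}^2(\varphi M_k)=2\operatorname{div}(M_k\nabla\varphi)-M_k\cdot\nabla^2\varphi .$$

These identities bound their $L^2$ norms on $\{|\xi|>L\}$ by $C/L$, for every $L\ge1$. On $\{|\xi|\le L\}$ the transforms of $\varphi N_k$ and $\varphi M_k$ are uniformly bounded and tend to zero pointwise. The claim follows.

For $\eta\in B$ we have $G_{t,\lambda}(\eta)\le1$. Repeating the proof of (i) for $\varphi s_k$ and $c\,\varphi g_k$, and passing to the limit, we get

$$\int\varphi^2\,d(\mathfrak m+c^2\mathfrak g-2c\,\Sigma\cdot\eta)\ge0 .$$

Since $\varphi$ is arbitrary, the measure in parentheses is nonnegative. We conclude by (2.9), letting $\eta$ run through a countable dense subset of $B$. □

**Proposition 2.4** *Suppose that, along a sequence $\delta\to0$, $\mathbf 1_{A_\delta}\overset*\rightharpoonup\theta$ in $L^\infty(D)$ and $\liminf\mathcal C^\delta(A_\delta)<\infty$. Then there is $Z\in\mathcal S$ such that*

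$$\int_DW(\theta,Z)\,dx'\le\liminf_{\delta}\mathcal C^\delta(A_\delta).$$

PROOF. We work along a subsequence which realizes the lower limit, and we extract further subsequences freely. Let $s^\delta$ be optimal in (2.2), and let $Z=(N,M)$ be the weak limit of its moments $(N^\delta,M^\delta)$. Testing with $H^1_{KL}$ shows that $Z\in\mathcal S$.

Take $\bar s^\delta$ from Lemma 2.1 and set $\tilde s^\delta=s^\delta-\bar s^\delta\in\mathcal S_0^\delta$. Then $\Pi\tilde s^\delta\rightharpoonup0$; for the components $p,q$ this follows from the last two equations in (2.11). Consequently $\Pi s^\delta\rightharpoonup Z$, and

$$\|s^\delta\|^2=\|Z\|^2+\|\tilde s^\delta\|^2+o(1).\tag{2.15}$$

Let $g_\delta=\mathbf 1_{A_\delta}-\theta$. Since $s^\delta$ vanishes outside $A_\delta\times I$, we have $g_\delta\Pi s^\delta=(1-\theta)\Pi s^\delta$. Hence

$$g_\delta\Pi\tilde s^\delta\rightharpoonup(1-\theta)Z,\qquad g_\delta^2\rightharpoonup\theta(1-\theta).$$

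By (2.14), the absolutely continuous part of the weak limit of $|\tilde s^\delta|_*^2$ has density at least $(1-\theta)(2cR(Z)-c^2\theta)$, almost everywhere and for all rational $c\ge0$. The supremum of this expression in $c$ is $2W(\theta,Z)-|Z|_*^2$, also where $\theta=0$. We conclude by (2.15). □

### 2.3 Laminates on both sides of the thickness

We first build stresses which are small on the set to be removed, and only afterwards make the holes.

**Lemma 2.5** *Let $E\subset D$ be measurable, let $b$ be bounded and $1$-periodic with zero mean, and set $f_h(x')=\mathbf 1_E(x')\,b(x'\cdot n/h)$. As $h\to0$:*

*(i) if $Y\in\Lambda^c_t$, the $L^2$ distance from $f_hY$ to $\mathcal S_0$ tends to zero;*

*(ii) if $Y\in\Lambda^f_t$ and $\delta$ is fixed, the $L^2$ distance from $f_hY$ to $\mathcal S^\delta_0$ tends to zero.*

PROOF. By an approximation which is uniform in $h\le1$, we may assume that $b=\Phi''$ with $\Phi$ smooth and periodic. Below, $b$, $\Phi$ and $\Phi'$ are evaluated at $x'\cdot n/h$.

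(i) Write $Y=(a\,t\otimes t,M)$. Since $M_{nn}=0$, we have $M=\operatorname{cof}\frac12(y\otimes n+n\otimes y)$ for some $y\in\mathbb R^2$. For $\varphi\in C_c^\infty(D)$, the pair

$$\big(a\operatorname{cof}\nabla^2(h^2\varphi\,\Phi),\ \operatorname{cof}e(h\,\varphi\,\Phi'y)\big)$$

belongs to $\mathcal S_0$ and equals $\varphi\,b\,Y+O(h)$. Let $\varphi$ approach $\mathbf 1_E$ in $L^2(D)$.

(ii) Let $m$ be either $t$ or $e_3$, and set $\partial_m=m\cdot(\partial_1,\partial_2,\delta^{-1}\partial_3)$. For $\varphi\in C_c^\infty(Q)$ and $\psi=h^2\varphi\,\Phi$, the Airy stress

$$\partial_n^2\psi\;m\otimes m+\partial_m^2\psi\;n\otimes n-\partial_n\partial_m\psi\,(n\otimes m+m\otimes n)$$

belongs to $\mathcal S^\delta_0$ and equals $\varphi\,b\,m\otimes m+O(h)$. The field $\mathbf 1_EY$ is a combination of $t\otimes t$ and $e_3\otimes e_3$ with coefficients in $L^2(Q)$. It remains to approximate these coefficients by such functions $\varphi$. □

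Fix a norm $\|\cdot\|_w\le\|\cdot\|_{L^1}$ which metrizes the weak star topology on bounded subsets of $L^\infty(D)$. The next construction is a sequential laminate [11] in which the thickness is inserted between two of the lamination scales.

**Lemma 2.6** *Let $\theta\in L^\infty(D;[0,1])$ and $Z\in\mathcal S$ satisfy $\int_DW(\theta,Z)<\infty$, and let $\varepsilon>0$. For every sufficiently small $\delta$ there exist $s\in\mathcal S^\delta$ and a measurable set $O\subset D$ such that*

$$\tfrac12\|s\|^2\le\int_DW(\theta,Z)\,dx'+\varepsilon,\qquad\|\mathbf 1_Os\|\le\varepsilon,\qquad\|\mathbf 1_O-(1-\theta)\|_w\le\varepsilon .$$

PROOF. *Step 1: simple functions.* Truncating $\theta$ to $[c,1-c]$, with $c$ small, increases $W(\theta,Z)$ by at most $cR(Z)^2$. Thus there are functions $\theta',Z'$ with finitely many values, with $0<\theta'<1$ and $Z'\in X_0\setminus\{0\}$, such that $\|\theta'-\theta\|_{L^1}$, $\|Z'-Z\|$ and the positive part of $\int W(\theta',Z')-\int W(\theta,Z)$ are as small as we wish.

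*Step 2: lamination of a level set.* Let $E$ be a level set of $(\theta',Z')$. Take an optimal decomposition $Z'=Y_1+\dots+Y_\ell$ in (2.7), with nonzero terms and normals $n_i$, numbered so that the fine modes come first. Define $0<a_0<\dots<a_\ell=1$ by

$$\frac1{a_{i-1}}-\frac1{a_i}=\frac{\theta'}{1-\theta'}\,\frac{|Y_i|_*}{R(Z')} .$$

Summing over $i$ gives $a_0=1-\theta'$. Let $b_i$ be the $1$-periodic function equal to $-1$ on $[0,a_{i-1}/a_i)$ and to $a_{i-1}/(a_i-a_{i-1})$ on the rest of $[0,1)$. It has mean zero, and $b_i^2$ has mean $a_{i-1}/(a_i-a_{i-1})$. Given periods $h_i$, set

$$E_\ell=E,\qquad E_{i-1}=\{x'\in E_i: b_i(x'\cdot n_i/h_i)=-1\},$$

$$Y=Z'+\sum_{i=1}^\ell\mathbf 1_{E_i}\,b_i(x'\cdot n_i/h_i)\,Y_i\quad\text{on }E.\tag{2.16}$$

Then $Y=0$ on $E_0$. When $h_i\to0$ with $h_{i+1},\dots,h_\ell$ fixed, the $i$-th term of the sum tends weakly to zero, and $\mathbf 1_{E_{i-1}}\overset*\rightharpoonup(a_{i-1}/a_i)\mathbf 1_{E_i}$. Choose $h_\ell,\dots,h_1$ sufficiently small, in this order. Then $\mathbf 1_{E_0}$ is as close as we wish to $(1-\theta')\mathbf 1_E$ in $\|\cdot\|_w$, and $\int_E|Y|_*^2$ is as close as we wish to

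$$|E|\Big(|Z'|_*^2+\sum_i\frac{a_ia_{i-1}}{a_i-a_{i-1}}|Y_i|_*^2\Big)=2\,|E|\,W(\theta',Z').$$

*Step 3: equilibrium.* Choose first, on every level set, the periods of the coarse modes. By Lemma 2.5 (i), the sum of $Z'$ and of the coarse terms in (2.16) can be made to lie within $\|Z'-Z\|$, plus an arbitrarily small error, of a fixed element of $\mathcal S$. By Lemma 2.1 it is then close to $\mathcal S^\delta$ for all small $\delta$. For each such $\delta$, choose the periods of the fine modes. By Lemma 2.5 (ii), the whole field $Y$ is close to some $s\in\mathcal S^\delta$. This $s$, with $O$ the union of the sets $E_0$, has the required properties if all the errors have been taken small enough. □

The residual stress on $O$ will be carried by a light grid. The extension argument below is the usual one for perforated bodies [20]; what matters is that its constant does not depend on $\delta$.

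**Lemma 2.7** *For $\rho\in(0,1)$ there is a constant $C_\rho$, depending only on $\rho$ and $\nu$, with the following property. Given $\delta$, $s\in\mathcal S^\delta$, a measurable $O\subset D$ and $\varepsilon>0$, there is a set $A$, obtained by removing finitely many disjoint closed squares from $D$, such that*

$$|(D\setminus A)\,\triangle\,O|\le2\rho,\qquad\sqrt{2\,\mathcal C^\delta(A)}\le\|s\|+C_\rho\big(\|\mathbf 1_Os\|+\varepsilon\big).$$

PROOF. Since $K$ is compact and null, we can find an integer $k\ge3$ and finitely many closed squares $P_l\subset D\setminus K$ of a grid of mesh $\delta/k$, whose union $O'$ satisfies $|O'\triangle O|\le\rho$ and $\|\mathbf 1_{O'}s\|\le\|\mathbf 1_Os\|+\varepsilon$. Let $H_l$ be the closed square concentric and homothetic to $P_l$ with area $(1-\rho)|P_l|$, and set $A=D\setminus\bigcup_lH_l$. The first inequality is clear.

We claim that every $u\in H^1(Q;\mathbb R^3)$ agrees on $A\times I$ with some $\tilde u\in H^1(Q;\mathbb R^3)$ such that

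$$\|e^\delta(\tilde u)\|_{L^2(H_l\times I)}\le C_\rho\|e^\delta(u)\|_{L^2((P_l\setminus H_l)\times I)}\quad\text{for all }l.\tag{2.17}$$

In the variables $(x',\delta x_3)$, the tensor $e^\delta(u)$ is the strain of $U=(u_1,u_2,u_3/\delta)$. After a dilation we may thus work with ordinary strains on $P\times(0,k)$, where $P$ is the unit square. Let $T\subset P$ be the open frame around the hole, and let $J_i=(i-1,i+1)$ for $1\le i\le k-1$.

By Korn's inequality and Sobolev extension, $U=r_i+w_i$ on $T\times J_i$, where $r_i$ is rigid, $w_i$ is defined on $P\times J_i$, and

$$\|w_i\|_{H^1(P\times J_i)}\le C_\rho\|e(U)\|_{L^2(T\times J_i)} .$$

On $T\times(i,i+1)$ we have $r_{i+1}-r_i=w_i-w_{i+1}$. As rigid displacements form a finite-dimensional space, the norm of $r_{i+1}-r_i$ in $H^1(P\times(i,i+1))$ is controlled by those of $w_i$ and $w_{i+1}$. Take a partition of unity $(\psi_i)$ on $(0,k)$, with $\psi_i=0$ outside $J_i$ and $|\psi_i'|\le1$, and set $\tilde U=\sum_i\psi_i(r_i+w_i)$. Then $\tilde U=U$ on $T\times(0,k)$. On $P\times(i,i+1)$, for $1\le i\le k-2$,

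$$\tilde U-r_i=\psi_{i+1}(r_{i+1}-r_i)+\psi_iw_i+\psi_{i+1}w_{i+1},$$

while on each of the two end cubes only one $\psi_i$ is nonzero. Summing the squared estimates gives (2.17).

By (2.1), $\langle F,u\rangle=\langle F,\tilde u\rangle=\int_Qs\cdot e^\delta(\tilde u)$. We split this integral between $A\times I$ and the holes and use (2.17):

$$\langle F,u\rangle\le\big(\|s\|+C_\rho\|\mathbf 1_{O'}s\|\big)\Big(2\int_{A\times I}j(e^\delta(u))\,dx\Big)^{1/2}.$$

The second inequality follows from (1.1). □

### 2.4 Main results

For $\theta\in L^\infty(D;[0,1])$ set

$$\mathcal C(\theta):=\inf_{Z\in\mathcal S}\int_DW(\theta,Z)\,dx' .$$

**Theorem 2.8 (limit compliance of cut-out plates)** *Under the assumptions made at the beginning of this section, the following hold as $\delta\to0$.*

*(i) If $\mathbf 1_{A_\delta}\overset*\rightharpoonup\theta$, then $\liminf\mathcal C^\delta(A_\delta)\ge\mathcal C(\theta)$.*

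*(ii) For every $\theta$ there are sets $A_\delta$, each obtained by making finitely many square holes in $D$, such that $\mathbf 1_{A_\delta}\overset*\rightharpoonup\theta$ and $\mathcal C^\delta(A_\delta)\to\mathcal C(\theta)$.*

PROOF. Statement (i) follows from Proposition 2.4. If $\mathcal C(\theta)=+\infty$, then by (i) any sets of the required form converging weakly star to $\theta$ satisfy (ii). Otherwise, fix $Z$ almost optimal for $\mathcal C(\theta)$, then $\rho$ small, and then $\varepsilon$ so small that $(1+C_\rho)\varepsilon\le\rho$. For all small $\delta$, Lemmas 2.6 and 2.7 give a set $A$ with

$$\|\mathbf 1_A-\theta\|_w\le3\rho,\qquad\sqrt{2\,\mathcal C^\delta(A)}\le\Big(2\int_DW(\theta,Z)\,dx'+2\rho\Big)^{1/2}+2\rho .$$

A diagonal argument and (i) conclude the proof. □

**Corollary 2.9 (convergence of the optimal design problems)** *For every $\tau\in(0,1)$, $\mathcal I^\delta(\tau)$ converges to*

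$$\mathcal I(\tau):=\min\Big\{\int_DW(\theta,Z)\,dx'\ :\ \theta\in L^\infty(D;[0,1]),\ \int_D\theta=\tau,\ Z\in\mathcal S\Big\}.\tag{2.18}$$

*If $|A_\delta|=\tau$ and $\mathcal C^\delta(A_\delta)=\mathcal I^\delta(\tau)+o(1)$, every weak star cluster point of $\mathbf 1_{A_\delta}$ is an optimal density in (2.18).*

PROOF. The infimum in (2.18) is finite, as one sees by taking $\theta\equiv\tau$. Let $(\theta,Z)$ be admissible with finite energy. Then $R(Z)^2/\theta$ is integrable, so $\int W(c\theta,Z)\to\int W(\theta,Z)$ as $c\uparrow1$. The sets given by Theorem 2.8 (ii) for $c\theta$ eventually have area less than $\tau$, and enlarging them does not increase their compliance. Hence $\limsup\mathcal I^\delta(\tau)$ is at most the infimum in (2.18). Proposition 2.4, applied to almost minimizing sets, gives the reverse inequality, the existence of a minimizer and the last assertion. □

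## 3 Comparison with two-dimensional optimal design

If the dimension is reduced first, the compliance of $A$ is

$$\mathcal C_0(A):=\sup_{u\in H^1_{KL}}\Big\{\langle F,u\rangle-\int_{A\times I}\bar j(e_{\alpha\beta}(u))\,dx\Big\}=\min\big\{\tfrac12\|Z\|^2:Z\in\mathcal S,\ Z=0\text{ outside }A\big\}.$$

The classical optimal value is $\mathcal I_0(\tau):=\inf\{\mathcal C_0(A):|A|=\tau\}$. Let $R_0$ be the norm on $X_0$ defined by (2.7) with coarse modes only, and let $W_0$ be given by (2.10) with $R_0$ in place of $R$.

**Theorem 3.1 (when optimization and dimension reduction commute)** *Let $\tau\in(0,1)$.*

*(i) One has $(1-\nu^2)\,\mathcal I_0(\tau)\le\mathcal I(\tau)\le\mathcal I_0(\tau)$. The constant $1-\nu^2$ is the best one valid for all loads and all $\tau$.*

*(ii) Under pure bending, that is when $\overline F_1=\overline F_2=0$, one has $\mathcal I(\tau)=\mathcal I_0(\tau)$.*

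*(iii) The equality $\mathcal I(\tau)=\mathcal I_0(\tau)$ holds for all loads if and only if $\nu=0$.*

We need three lemmas. The first is the classical relaxation result [2, 13, 17], which we check in our setting.

**Lemma 3.2** *The value $\mathcal I_0(\tau)$ is given by (2.18) with $W_0$ in place of $W$.*

PROOF. An element of $\mathcal S_0$ satisfies the first two equations in (2.11), and its moments $p,q,V^l$ vanish. Hence Lemma 2.2 applies with $\lambda=0$, and Proposition 2.3 holds for $\mathcal S_0$ with $G^c_t$ and $R_0$ in place of $G_{t,\lambda}$ and $R$. The proof of Proposition 2.4, with $Z$ in place of $\bar s^\delta$, gives the lower bound.

For the upper bound, the proof of Lemma 2.6 with coarse modes only produces a field in $\mathcal S$. In Lemma 2.7 one extends $(v_1,v_2)$ in $H^1$ and $v_3$ in $H^2$ from each plane frame, after subtracting respectively a rigid displacement and an affine function. The resulting bounds on $e(v_1,v_2)$ and $\nabla^2v_3$ are scale invariant. The proofs of Theorem 2.8 and Corollary 2.9 then apply unchanged. □

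**Lemma 3.3** *On $X_0$ one has $\sqrt{1-\nu^2}\,R_0\le R\le R_0$. Neither $R(N,M)$ nor $R_0(N,M)$ increases when $N$ or $M$ is replaced by zero. Moreover $R(N,0)$ is given by (1.3), $R_0(N,0)=|N_1|+|N_2|$, and*

$$R(0,M)^2=R_0(0,M)^2=(\operatorname{tr}M)^2+2(1+\nu)\max\{-\det M,0\}.\tag{3.1}$$

PROOF. The squared norm of a fine mode can also be written

$$(1-\nu^2)(a^2+b^2)+(p-\nu a)^2+(q-\nu b)^2.\tag{3.2}$$

Setting $p=q=0$ turns it into a coarse mode of squared norm $a^2+b^2$, which proves the first assertion. The second follows by convexity, since the maps $(N,M,p,q)\mapsto\pm(N,-M,p,-q)$ preserve both families of modes and their norms.

By (2.6) and (3.2), the seminorm

$$(N,M,p,q)\mapsto\big[(1-\nu^2)(|N_1|+|N_2|)^2+(p-\nu\operatorname{tr}N)^2\big]^{1/2}$$

is at most $|\cdot|_*$ on every mode, so it is at most $R$. Conversely, let $t_1,t_2$ be orthonormal eigenvectors of $N$. Decompose $(N,0)$ into $(N_1t_1\otimes t_1,0,p,0)$ and $(N_2t_2\otimes t_2,0,-p,0)$. The cost is

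$$\sqrt{(1-\nu^2)N_1^2+(p-\nu N_1)^2}+\sqrt{(1-\nu^2)N_2^2+(p+\nu N_2)^2}.$$

This is the length of a broken line from $(\nu N_1,\sqrt{1-\nu^2}\,|N_1|)$ to $(-\nu N_2,-\sqrt{1-\nu^2}\,|N_2|)$ through $(p,0)$. Choosing $p$ so that the line is straight gives (1.3). The formula for $R_0(N,0)$ follows in the same way, using the seminorm $|N_1|+|N_2|$ and $p=0$.

If $\det M\le0$, then $M_{nn}=0$ for some $n$. Thus $(0,M)$ is a coarse mode, and both norms equal $|(0,M)|_*$, whose square is $(\operatorname{tr}M)^2-2(1+\nu)\det M$. If $\det M>0$, the spectral decomposition gives $R_0(0,M)\le|\operatorname{tr}M|$. By (2.6), $|\operatorname{tr}M-\nu q|$ is at most $|\cdot|_*$ on every mode, whence $R(0,M)\ge|\operatorname{tr}M|$. □

For a constant $Z_0\in X_0$, we call *uniform load* the edge load $\langle F,u\rangle=\int_QZ_0\cdot e(u)\,dx$. It satisfies (2.1) with $K=\partial D$. For a set $A$ with $|A|=\tau$, put $g=\mathbf 1_A-\tau\mathbf 1_D$. We denote by $\mu^\delta_A$ the probability measure on $S^1\times[0,1]$ which is the image of $|\hat g|^2d\xi/(\tau(1-\tau))$ under the map $\xi\mapsto(t,\lambda)$ of (2.12).

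**Lemma 3.4** *For a uniform load, every $\delta$, every $A$ with $|A|=\tau$ and every $\eta\in X$,*

$$\mathcal C^\delta(A)\ge\frac12|Z_0|_*^2+\frac{1-\tau}{2\tau}\Big(2Z_0\cdot\eta-\int G_{t,\lambda}(\eta)\,d\mu_A^\delta\Big).\tag{3.3}$$

*Moreover $\mathcal I(\tau)=W(\tau,Z_0)$ and $\mathcal I_0(\tau)=W_0(\tau,Z_0)$.*

PROOF. Let $s$ be admissible in (2.2). Then $\tilde s=s-Z_0\in\mathcal S_0^\delta$. Testing (2.11) with polynomials gives $\int_D\Pi\tilde s=0$. Hence $\|s\|^2=|Z_0|_*^2+\|\tilde s\|^2$, and

$$\int_Dg\,\Pi\tilde s=-\int_{D\setminus A}\Pi\tilde s=(1-\tau)Z_0 .$$

Proposition 2.3 (i), applied to $\tilde s$ and $g/\tau$, gives (3.3). Taking $\eta=R(Z_0)\bar\eta$, with $\bar\eta$ optimal in (2.9), we get $\mathcal C^\delta(A)\ge W(\tau,Z_0)$. Since the constant pair $(\tau,Z_0)$ is admissible in (2.18), we conclude that $\mathcal I(\tau)=W(\tau,Z_0)$. The same argument with $\lambda=0$ gives the value of $\mathcal I_0(\tau)$. □

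PROOF OF THEOREM 3.1. By Lemma 3.3, $(1-\nu^2)W_0\le W\le W_0$. Together with Lemma 3.2, this gives the inequalities in (i), and equality when $\nu=0$. For the uniform shear $Z_0=(J,0)$, where $J:=\operatorname{diag}(1,-1)$, Lemma 3.4 gives

$$\mathcal I(\tau)=1+\nu+2(1-\nu^2)\frac{1-\tau}\tau,\qquad\mathcal I_0(\tau)=1+\nu+2\,\frac{1-\tau}\tau .$$

These values differ if $\nu\neq0$, and their ratio tends to $1-\nu^2$ as $\tau\to0$. This completes (i) and (iii).

Under pure bending, $(N,M)\in\mathcal S$ implies $(0,M)\in\mathcal S$. By Lemma 3.3 we may take $N=0$ in both problems, and then they coincide by (3.1). □

**Remark 3.5** Under pure stretching, $W_0-W=2\nu^2\frac{1-\theta}{\theta}\max\{-\det N,0\}$ for $\theta>0$. For $\nu\ne0$, the inequality $\mathcal I(\tau)<\mathcal I_0(\tau)$ therefore holds as soon as some relaxed plane stress optimum has a region of positive area where $\theta<1$ and the principal stresses have opposite signs.

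## 4 The vanishing volume limit

For $u\in H^1_{KL}$ write $e_{\alpha\beta}(u)=\gamma+\zeta_1\kappa$, so that $\gamma=e(v_1,v_2)$ and $\kappa=-\nabla^2v_3/\sqrt{12}$. Let

$$B':=\{(\gamma,\kappa):N\cdot\gamma+M\cdot\kappa\le R(N,M)\ \text{ for all }(N,M)\in X_0\},$$

a compact convex neighbourhood of the origin. By Korn's inequality the Kirchhoff–Love strains form a closed subspace of $L^2(D;X_0)$, namely the orthogonal complement of $\mathcal S_0$. The Hahn–Banach theorem then gives

$$m:=\inf_{Z\in\mathcal S}\int_DR(Z)\,dx'=\max\big\{\langle F,u\rangle:u\in H^1_{KL},\ (\gamma,\kappa)\in B'\text{ a.e.}\big\}.\tag{4.1}$$

**Theorem 4.1 (asymptotics as $\tau\to0$)** *One has $\displaystyle\lim_{\tau\to0}\tau\,\mathcal I(\tau)=m^2/2$.*

The lower bound cannot be read off pointwise from $W$, because $R$ disappears from (2.10) where $\theta=1$. As in [5], compensated compactness is needed; here it is supplied by Proposition 2.3.

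PROOF. *Upper bound.* We may suppose that $0\notin\mathcal S$, since otherwise both sides vanish. Given $Z\in\mathcal S$, choose a density $\theta\ge\min\{1,\tau R(Z)/\int R(Z)\}$ with integral $\tau$. Since $|Z|_*\le R(Z)$, we have $W\le R(Z)^2/(2\theta)$. Hence

$$\tau\,\mathcal I(\tau)\le\frac12\Big(\int_DR(Z)\Big)^2+\frac\tau2\int_DR(Z)^2 .$$

Let $\tau\to0$ and take the infimum in $Z$.

*Lower bound.* Let $\tau_k\to0$ realize the lower limit. By Corollary 2.9 there are $\delta_k\to0$, sets $A_k$ of area $\tau_k$, and $s_k\in\mathcal S^{\delta_k}$ vanishing outside $A_k\times I$, such that $\frac12\|s_k\|^2\le\mathcal I(\tau_k)+1$. Then $\sqrt{\tau_k}\,s_k$ is bounded in $L^2$, and so $s_k$ is bounded in $L^1$. By Lemma 2.1 we can choose $\bar s_k\in\mathcal S^{\delta_k}$ converging in $L^2$ to an element of $\mathcal S$.

The self-stresses $\sqrt{\tau_k}(s_k-\bar s_k)$ are bounded in $L^2$ and tend to zero in $L^1$, hence weakly in $L^2$. We apply Proposition 2.3 (ii) to them along a subsequence, with $g_k=\mathbf 1_{A_k}/\sqrt{\tau_k}$. Since $\mathbf 1_{A_k}\bar s_k\to0$, the measure $\Sigma$ is the weak limit of $\Pi s_k$. It takes values in $X_0$, by the last two equations in (2.11) applied to $s_k-\bar s_k$. As $\mathfrak g$ has mass one, integrating (2.14) and optimizing in $c$ gives

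$$\Big(\int_{\overline D}R(\Sigma)\Big)^2\le\mathfrak m(\overline D)\le2\liminf_{\tau\to0}\tau\,\mathcal I(\tau).$$

If $u$ is admissible in (4.1) and smooth up to the boundary, then

$$\langle F,u\rangle=\lim_k\int_Qs_k\cdot e(u)\,dx=\int_{\overline D}(\gamma,\kappa)\cdot d\Sigma\le\int_{\overline D}R(\Sigma).$$

It remains to see that such smooth fields are dense among the admissible ones. An admissible field has bounded strains. So $(v_1,v_2)\in W^{1,4}(D)\subset C(\overline D)$ by Korn's inequality, and $v_3\in C^1(\overline D)$. Mollify $v$ after local inward translations, and glue the results with a smooth partition of unity. The approximations converge in $H^1\times H^1\times H^2$. Their strains are averages of elements of $B'$, plus terms containing derivatives of the partition of unity. These terms tend to zero uniformly, by the continuity just noted. Dividing by $1+o(1)$ restores the constraint. Thus $m\le\int R(\Sigma)$. □

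Under pure stretching one may take $M=0$ in (4.1), which becomes Michell's problem with the cost (1.3) in place of $|N_1|+|N_2|$. It is known that Michell trusses can be beaten by sheets of variable thickness [22]. Here they are beaten without varying the thickness, and the layout itself is affected.

**Example 4.2** Let $D=(-\frac12,\frac12)^2$ and $0<a<\frac12$. Consider a tension band crossing a compression band,

$$N=\mathbf 1_{\{|x_2|<a\}}\,e_1\otimes e_1-\mathbf 1_{\{|x_1|<a\}}\,e_2\otimes e_2,$$

with the edge load $\langle F,u\rangle=\int_QN\cdot e(u)$. This stress is optimal for Michell's cost, as the test displacement $(x_1,-x_2)$ shows. *If $\nu\ne0$, it is not optimal in (4.1).*

Indeed, suppose that it is, and let $u$ be a maximizer in (4.1). Then $\gamma$ is almost everywhere a subgradient of $R(\cdot,0)$ at $N$. In the central square, (1.3) gives $\gamma_{22}=-\sqrt{1-\nu^2}$. In the arm $\{x_1>a,\ |x_2|<a\}$, the expansion

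$$R(\operatorname{diag}(1,-\varepsilon),0)=1+(1-2\nu^2)\varepsilon+O(\varepsilon^2)\qquad(\varepsilon\downarrow0)$$

gives $\gamma_{22}\ge2\nu^2-1$. Take $\psi\in C_c^\infty(-a,a)$ nonnegative with integral one. The function

$$x_1\mapsto\int\psi\,\gamma_{22}\,dx_2=-\int\psi'\,v_2\,dx_2$$

belongs to $H^1$, hence is continuous at $x_1=a$. Therefore $\sqrt{1-\nu^2}\le1-2\nu^2$, which is false for $\nu\neq0$.

**Remark 4.3** Theorem 4.1 also measures the price of the cut-out constraint. For unrestricted designs the corresponding limit is $\overline m^2/2$ [7, Proposition 6.2 and Corollary 6.4]. Under a nonzero pure bending load, duality turns the formula given there into $\overline m=3^{-1/2}\inf_{\mathcal S}\int_D|(0,M)|_*$. By (3.1), the ratio $R(0,M)^2/|(0,M)|_*^2$ lies between $1$ and $2/(1-\nu)$. Hence

$$3\le m^2/\overline m^2\le6/(1-\nu).$$

By Jensen's inequality, the two ends are reached by the uniform loads with $M=J$ and $M=\mathrm{Id}$.

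## 5 An explicit example with two length scales, and some perspectives

Section 2 shows that strips and walls suffice. We now show that both can be necessary. The measure $\mu_A^\delta$ records how the variance of $\mathbf 1_A$ is distributed among directions and wavelengths. In a limit of such measures, mass at $\lambda=0$ corresponds to wavelengths much larger than $\delta$, and mass at $\lambda=1$ to wavelengths much smaller than $\delta$. Mass in $0<\lambda<1$ corresponds to wavelengths comparable to $\delta$.

**Theorem 5.1 (splitting of scales)** *Let $\nu\ne0$, $\omega=\sqrt{1-2\nu}$, $0<a<\omega b$ and $\tau\in(0,1)$. For the uniform load associated with $Z_0=(aJ,bJ)$,*

$$\mathcal I(\tau)=(1+\nu)\Big[a^2+b^2+\frac{1-\tau}\tau\,(b+\omega a)^2\Big].$$

*Suppose that $|A_\delta|=\tau$ and $\mathcal C^\delta(A_\delta)\to\mathcal I(\tau)$. Then every weak cluster point $\mu$ of $\mu^\delta_{A_\delta}$ is concentrated on the union of*

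$$\Gamma_f=\{\lambda=1,\ t\text{ parallel to a coordinate axis}\}\quad\text{and}\quad\Gamma_c=\{\lambda=0,\ t\text{ parallel to a diagonal}\},$$

*and*

$$\mu(\Gamma_f)=1-\mu(\Gamma_c)=\frac{2(1-\nu)\,a}{\omega\,(b+\omega a)}\in(0,1).\tag{5.1}$$

PROOF. Let $r=\sqrt{2(1+\nu)}\,(b+\omega a)$, and consider the fine modes

$$Y_i=a\,\big(e_i\otimes e_i,\ \omega^{-1}e_i\otimes e_i,\ \nu,\ \nu\omega^{-1}\big),\qquad i=1,2 .$$

By (3.2), each has norm $\sqrt{2(1+\nu)}\,(1-\nu)a/\omega$. The remainder $Z_0-Y_1+Y_2=(0,(b-a/\omega)J)$ is a coarse mode with $t$ diagonal, and it has norm $\sqrt{2(1+\nu)}\,(b-a/\omega)$. The three norms add up to $r$, so $R(Z_0)\le r$.

Set $\eta(y,z)=(yJ,zJ,0,0)$ and $c=J_{tt}$, so that $J_{tn}^2=1-c^2$. By (2.8),

$$G^c_t=(y^2+z^2)c^2+\frac{2z^2}{1+\nu}(1-c^2),\qquad G^f_t=\frac{(y^2+z^2)c^2}{1-\nu^2}.$$

Let $\bar z=\sqrt{(1+\nu)/2}$, $\bar y=\omega\bar z$ and $\bar\eta=\eta(\bar y,\bar z)$. Then $\bar y^2+\bar z^2=1-\nu^2$, and

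$$1-G_{t,\lambda}(\bar\eta)=(1-\lambda)\,\nu^2c^2+\lambda\,(1-c^2)\ge0 .\tag{5.2}$$

Thus $\bar\eta\in B$. Since $Z_0\cdot\bar\eta=r$, we have $R(Z_0)=r$, and Lemma 3.4 gives the value of $\mathcal I(\tau)$.

Passing to the limit in (3.3) along the minimizing sequence, we obtain

$$2Z_0\cdot\eta-\int G_{t,\lambda}(\eta)\,d\mu\le r^2\qquad\forall\eta\in X.\tag{5.3}$$

For $\eta=r\bar\eta$ this reads $\int G_{t,\lambda}(\bar\eta)\,d\mu\ge1$. So $\mu$ is concentrated on the zero set of (5.2), which is $\Gamma_f\cup\Gamma_c$ because $\nu\ne0$. Moreover, equality holds in (5.3) at $r\bar\eta$. For $\eta=\eta(y,z)$, the left-hand side of (5.3) is now

$$4(ay+bz)-\mu(\Gamma_f)\,\frac{y^2+z^2}{1-\nu^2}-\mu(\Gamma_c)\,\frac{2z^2}{1+\nu}.$$

It is maximal at $(r\bar y,r\bar z)$, so its derivative in $y$ vanishes there. This gives $\mu(\Gamma_f)=2a(1-\nu^2)/(r\bar y)$, which is (5.1). This number is less than one exactly when $a<\omega b$. □

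An asymptotically optimal plate for this load can be read from the proof of Lemma 2.6. It consists of solid diagonal strips, much wider than the thickness. The gaps between them are filled with walls parallel to the two axes, spaced much more closely than the thickness. By Theorem 5.1, no design whose variance is concentrated on a single length scale can do as well, whatever that scale is.

Two questions are left open. The first concerns anisotropic materials. Lemma 2.2 rests on (2.13), which compares the compliance in transverse shear with the compliance in vertical extension. The corresponding comparison fails for a material which is very stiff in transverse shear, and we do not know the limit problem in that case. Holes of size comparable to the thickness might then be the best ones.

The second concerns the order of the limits in Section 4, where $\delta$ tends to zero before $\tau$. When $\tau$ and $\delta$ are comparable, there is too little material for long strips much wider than the thickness. We expect a different limit under twisting loads in that regime.
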